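# A Short Proof of a Corrected Limit Theorem for Local Maximum Likelihood with Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park, Simar and Zelenyuk (2010) state a central limit theorem for the local linear maximum likelihood estimator with continuous and categorical regressors. We give a short proof of a corrected version, based on one law of large numbers and one exact expansion of the score. It uses no concavity, truncation or exponential inequality, and fewer smoothness conditions. The printed statement is false: its normalizing matrix has the wrong exponent, and its categorical bias must be replaced by an expected score. We also make explicit two requirements that the original proof uses tacitly. The design density must be locally bounded in every category, and the estimator, with its slope scaled by the bandwidth, must be bounded in probability. The latter is automatic for concave log-likelihoods and for maximization over a compact neighbourhood of the true value. Counterexamples show that none of the four amendments can be omitted.

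**Key words**: Local likelihood, Discrete kernels, Asymptotic normality, Scheffé's lemma.

**JEL Classification**: C13, C14

## 1 Introduction

Kernel smoothing across categories goes back to Aitchison and Aitken (1976), and Racine and Li (2004) developed it for least squares regression. Local likelihood and local estimating equations with continuous regressors were studied by Fan et al. (1995), Aerts and Claeskens (1997) and Carroll et al. (1998), and in econometric models by Kumbhakar et al. (2007) and Park et al. (2008). Park, Simar and Zelenyuk (2010), PSZ below, joined these two lines of work. Their Theorem 3.1 gives the limit law of the local linear estimator in a general likelihood model with mixed regressors.

Their proof rests on four auxiliary limits for the score, the Hessian and their expectations. Two of these are obtained by truncation and exponential bounds. The score is also split by category, and the mean and variance of the parts are expanded separately. Two observations remove most of this work.

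- (i) *One averaging lemma suffices.* By Scheffé's lemma, the conditional law of the response is continuous in total variation. Chebyshev's inequality then gives the limit of every dominated kernel average, in the target category and its neighbours alike.

- (ii) *The score should be expanded about the true function, not its linear approximation.* The likelihood equation then becomes an exact weighted least squares equation whose noise has mean exactly zero. The limiting Hessian and both bias terms are read off from the lemma.

The theorem of PSZ cannot be proved as printed, because it is false. We correct an exponent and the categorical bias, and we state two boundedness requirements that their argument needs. Section 4 justifies each change by a counterexample. We retain their full range of dimensions, kernels and bandwidths, and we drop several of their smoothness conditions.

To our knowledge, PSZ give the only earlier argument at this level of generality. The convexity route of Fan et al. (1995) needs a concave criterion. General results on estimating equations, such as those in Jacod and Sørensen (2018), assume the uniform convergence and the limit law of the score, which are what must be proved here. Muia (2026) uses entropy bounds for the different purpose of uniformity in the continuous covariates. We have not consulted the text of the later journal article, Park et al. (2015), so our corrections refer to the 2010 paper only.

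Our tools are classical. The passage from consistency to linearization is the usual one, which PSZ also follow. The covering argument is due to Wald (1949) and Jennrich (1969). The corrected bias is an influence function calculation in the sense of Hampel (1974). Our third example adapts the moving-spike idea of Ferguson (1982) and Neal (2008).

Section 2 defines the estimator and Section 3 states the results. Section 4 contains the counterexamples. Conditions and proofs are in Section 5, which does not depend on Section 4. Section 6 concludes.

## 2 Methodology

Let $(X^i,Z^i,Y^i)$, $1\le i\le n$, be independent copies of $(X,Z,Y)$. Here $X\in\mathbb R^p$, the vector $Z$ has $d$ components with finitely many values each, and $(X,Z)$ has density $f$. We call the possible values of $Z$ *cells*. Given $(X,Z)$, the response has density $g(\cdot,\theta(X,Z))$ with respect to a $\sigma$-finite measure $dy$. The function $g$ is known, and $\log g(y,\cdot)$ has gradient $g_1(y,\cdot)$ and Hessian $g_2(y,\cdot)$ on $\mathbb R^k$.

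Fix a point $(x,z)$, a kernel $K$, a symmetric positive definite matrix $H$ and weights $w_j\in[0,1]$. Put $\Lambda_v=\prod_{j=1}^d w_j^{I(v_j\ne z_j)}$, with $0^0=1$. The local likelihood of an intercept $t\in\mathbb R^k$ and a $k\times p$ slope $B$ is
$$
\sum_{i=1}^n\log g\big(Y^i,t+B(X^i-x)\big)\,|H|^{-1}K\big(H^{-1}(X^i-x)\big)\,\Lambda_{Z^i},
$$
where $|H|=\det H$. To shorten this, write
$$
N=n|H|,\qquad u^i=H^{-1}(X^i-x),\qquad l(u)=(1,u^\top)^\top,\qquad T=[t,\,BH],
$$
and define, for a function $\phi(y,u)$,
$$
P_v\phi=\frac1N\sum_{i=1}^nK(u^i)\,I(Z^i=v)\,\phi(Y^i,u^i),\qquad P=\sum_v\Lambda_vP_v .
$$
Inside such averages $y$ and $u$ are dummy arguments, and $l$ means $l(u)$. The local likelihood divided by $n$ is $L_n(T)=P[\log g(y,Tl)]$. Every unrestricted maximizer solves
$$
P\big[g_1(y,Tl)\,l^\top\big]=0. \tag{2.1}
$$
We denote a measurable estimator of $T$ by $\hat T$. Its first column $\hat\theta$ estimates $\theta_0=\theta(x,z)$. We put $T_0=[\theta_0,O]$, where $O$ is the zero matrix.

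## 3 Theoretical Properties

The kernel is nonnegative and compactly supported, with
$$
\int K=1,\qquad \int uK(u)\,du=0,\qquad \int uu^\top K(u)\,du=\mu_2I_p,\qquad \int K^2<\infty .
$$
The bandwidths are those of PSZ:
$$
H\to0,\qquad N\to\infty,\qquad \sqrt N\operatorname{tr}(H^2)=O(1),\qquad w^*:=\max_jw_j=O(\operatorname{tr}(H^2)).
$$
Let $\rho(x',v)$ and $\tau(x',v)$ be the conditional expectations of $-g_2(Y,\theta(X,Z))$ and $(g_1g_1^\top)(Y,\theta(X,Z))$ given $(X,Z)=(x',v)$. Write $f_0,\rho_0,\tau_0$ for the values of $f,\rho,\tau$ at $(x,z)$. Let $\theta_j''$ be the Hessian of $\theta_j(\cdot,z)$ at $x$.

Let $\mathcal N_j$ be the set of cells that differ from $z$ in the $j$th coordinate only. We call the members of these sets *neighbours* of $z$. Define
$$
m_v=E[g_1(Y,\theta_0)\mid X=x,Z=v],\qquad
b_w=(f_0\rho_0)^{-1}\sum_{j=1}^dw_j\sum_{v\in\mathcal N_j}f(x,v)\,m_v,
$$
$$
\beta_H=\big(\operatorname{tr}(\theta_j''H^2)\big)_{j=1}^k,\qquad
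V=f_0^{-1}\Big(\int K^2\Big)\rho_0^{-1}\tau_0\rho_0^{-1}.
$$
Terms with $f(x,v)=0$ are read as zero.

**Theorem 3.1.** *Assume the kernel and bandwidth conditions above and (A0)–(A6) of Section 5.1. Suppose that $\hat T=O_p(1)$ and that $\hat T$ solves (2.1) with probability tending to one. Then*
$$
\sqrt N\Big[\hat\theta-\theta_0-\tfrac12\mu_2\beta_H-b_w\Big]\xrightarrow{d}N(0,V).
$$
*If $V$ is nonsingular, multiplying by $V^{-1/2}$ gives the limit $N(0,I_k)$.*

The theorem covers the unrestricted maximizer whenever it exists and is bounded in probability. The next result shows that an estimator meeting its hypotheses always exists.

**Proposition 3.2.** *Under the same kernel, bandwidth and regularity conditions, each of the following satisfies the hypotheses on $\hat T$ in Theorem 3.1:*

*(a) any maximizer of $L_n$ over a fixed compact set with $T_0$ in its interior;*

*(b) any unrestricted maximizer, if $\log g(y,\cdot)$ is concave for every $y$, in which case one exists with probability tending to one;*

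*(c) the solution of (2.1), if that equation has at most one solution with probability tending to one.*

PSZ print $V^{1/2}$ in place of $V^{-1/2}$, evidently a misprint. The substantive difference is in the bias. Their term, which we call $b_w^\circ$, is obtained from $b_w$ by replacing $m_v$ with
$$
\rho(x,v)\,[\theta(x,v)-\theta_0].
$$
This linearizes the score over the gap between two categories, and that gap does not shrink with $n$. The step occurs in the first line of their expansion of $E(\mathbf T_2)$.

Under the hypotheses of Theorem 3.1, centring with $b_w^\circ$ gives the limit $N(0,V)$ if and only if $\sqrt N(b_w-b_w^\circ)\to0$, since the two centred statistics differ by this deterministic vector. The condition holds for Gaussian regression with known variance, where $b_w=b_w^\circ$. It also holds in every model when $w^*=o(\operatorname{tr}(H^2))$.

## 4 Analytical Illustration

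The three examples satisfy all the conditions printed by PSZ. In each, $k=1$, $x=0$, $z$ is the zero cell and $\theta_0=0$. Each $\theta(\cdot,v)$ is constant, so their smoothness conditions on $\theta$ and on conditional expectations are immediate. The moment conditions (A2) hold because $g_1$ and $g_2$ are $O(1+\|y\|)$ on compact parameter sets.

In each example $\psi(s)=E[g_1(Y,s)\mid X=x,Z=z]$ satisfies $s\psi(s)<0$ for $s\ne0$. This gives the uniqueness in (A1), because for $T\neq0$ the inner product of $T$ with $G(T)$ equals $f_0\int (Tl)\,\psi(Tl)K\,du<0$.

### 4.1 Example 1

The first example concerns the bias and the exponent. Let $X$ be uniform on $[-1,1]$ and $Z$ an independent Bernoulli$(1/2)$ variable. Let $K$ be uniform on $[-1,1]$, $H=h=n^{-1/5}$ and $w_1=h^2$, so that $\sqrt N w_1=1$. Let $Y$ be Poisson with mean $e^{\theta(X,Z)}$, where $\theta(\cdot,0)=0$ and $\theta(\cdot,1)=1$.

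The log-likelihood is concave, $g_1=y-e^\theta$ and $\psi(s)=1-e^s$. Moreover
$$
\beta_H=0,\qquad V=2,\qquad b_w=(e-1)w_1,\qquad b_w^\circ=e\,w_1 .
$$
Theorem 3.1 and Proposition 3.2(b) give $\sqrt N(\hat\theta-b_w^\circ)\xrightarrow{d}N(-1,2)$. The statistic printed by PSZ therefore tends to $N(-\sqrt2,4)$. Correcting only the exponent or only the bias still does not give $N(0,1)$.

### 4.2 Example 2

The second example shows that (A0) cannot be dropped. Let $Z\in\{0,1\}^2$ and let $X$ lie in the unit ball of $\mathbb R^5$. Take $f(x',v)=c$ for $v\ne(1,1)$ and $f(x',(1,1))=c\|x'\|^{-4}$ for $x'\neq0$, where $c$ is a normalizing constant. Let $Y$ be normal with variance one, and with mean one in the cell $(1,1)$ and zero elsewhere. Take $K$ uniform on the unit ball, $H=hI_5$, $h=n^{-1/9}$ and $w_1=w_2=h^2$.

For $v=(1,1)$ we have $\Lambda_vf(hu,v)=c\|u\|^{-4}$, and $\int\|u\|^{-4}K\,du=5$. The contributions of this cell to $P[ll^\top]$ and $P[yl^\top]$ have variances $O(h^4/N)$. Hence $P[ll^\top]$ converges in probability to an invertible diagonal matrix with first entry $6c$, and $P[yl^\top]$ converges to $(5c,0,\dots,0)$. Equation (2.1) reads $\hat T P[ll^\top]=P[yl^\top]$, so $\hat\theta\to5/6\ne\theta_0$ in probability.

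### 4.3 Example 3

In the third example (A0) holds, but the unrestricted maximizer is inconsistent. Thus the requirement $\hat T=O_p(1)$ cannot be dropped.

Use the design, kernel and $h$ of Example 1, with $w_1=0$ and $\theta(\cdot,\cdot)\equiv0$. For $y=(y_1,y_2)\in(0,\infty)\times(-\pi,\pi)$ and $s\in\mathbb R$, set
$$
g(y,s)=\frac{\kappa}{2\pi}\exp(-s-y_1e^{-s}),\qquad
\kappa=\frac{1-r\cos(y_2-\varphi)}{1-2r\cos(y_2-\varphi)+r^2},
$$
where $r=\tanh(s^4)$ and $\varphi=2\arctan s$. The factor $\kappa$ is the average of $1$ and a Poisson kernel, so $g$ is a density and
$$
\tfrac12\le\kappa\le\tfrac12\big(1+e^{2s^4}\big),
$$
with equality on the right at $y_2=\varphi$.

Under the true law, $Y_1$ is standard exponential and $Y_2$ is uniform. The means over a period of $\log(1-r\cos\cdot)$ and $\log(1-2r\cos\cdot+r^2)$ are $\log[(1+\sqrt{1-r^2})/2]$ and $0$, respectively. Hence
$$
E\log g(Y,s)=-s-e^{-s}+\log\big(1+\operatorname{sech}(s^4)\big)+\text{const}.
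$$
Differentiating gives $s\psi(s)<0$ for $s\neq0$, and $\rho_0=1$.

For fixed $y$, $\kappa\to1/2$ and $\log g(y,s)\to-\infty$ as $|s|\to\infty$. So a global maximizer exists once two distinct design points receive positive weight. It maximizes
$$
L(t,b)=\sum_i\log\big[2\pi g(Y^i,t+bu^i)\big],
$$
where the sum is over the $m$ observations with positive weight, and $m\to\infty$ in probability.

The variables $\tan(Y_2^i/2)$ are standard Cauchy, so their maximum $s_*$ exceeds $\sqrt m$ with probability tending to one. On that event,
$$
L(s_*,0)\ge2s_*^4-ms_*-\sum_iY_1^i-m\log2\ge m^2-O_p(m).
$$
Also with probability tending to one, the sums of $Y_1^i$ over $u^i\ge1/2$ and over $u^i\le-1/2$ both exceed $m/5$. Then, for all $|t|\le1$ and all $b$,
$$
L(t,b)\le m\Big[3(1+|b|)^4-\tfrac15e^{|b|/2-1}\Big]\le Cm
$$
with an absolute constant $C$. Consequently $|\hat\theta|>1$ with probability tending to one.

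## 5 Technical Details

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Conditional expectations are the versions determined by $f$ and $g$. Define
$$
q_v(x',y)=f(x',v)\,g(y,\theta(x',v)),\qquad
Q_v\phi=\iint K(u)\,\phi(y,u)\,q_v(x,y)\,dy\,du,
$$
and $G(T)=Q_z[g_1(y,Tl)\,l^\top]$.

### 5.1 Regularity conditions

(A0) For every cell $v$, $f(\cdot,v)$ is bounded near $x$.

(A1) $G(T)=0$ if and only if $T=T_0$. Also, $E[g_1(Y,\theta(X,Z))\mid X,Z]=0$ almost surely.

(A2) $g_2(y,\cdot)$ is continuous. On each compact subset of $\mathbb R^k$ there are bounds $\|g_1(y,\cdot)\|\le U_1(y)$ and $\|g_2(y,\cdot)\|\le U_2(y)$ such that, for some $\delta>0$, $E[U_1(Y)^{2+\delta}+U_2(Y)^2\mid X=x']$ is bounded for $x'$ near $x$.

(A3) $\theta(\cdot,z)$ is twice continuously differentiable at $x$. For each neighbour $v$, $\theta(\cdot,v)$ is continuous at $x$.

(A4) $\rho_0$ is positive definite.

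(A5) $f_0>0$, and $f(\cdot,v)$ is continuous at $x$ when $v$ is $z$ or a neighbour.

(A6) $\tau(\cdot,z)$ is continuous at $x$.

Conditions (A1), (A2), (A5) and (A6) are those of PSZ, and (A3) and (A4) are weaker than theirs. We do not need differentiability of $\theta$ outside the cell $z$, continuity of $\rho$, or their continuity condition (A7) on the expected score.

Condition (A0) adds something only for cells differing from $z$ in at least two coordinates. PSZ use such a bound when they treat those cells as $O_p(w^{*2})$. They use $\hat T=O_p(1)$ when they deduce consistency from convergence on compact sets.

### 5.2 Proof of Theorem 3.1

We use two standard results.

- *Scheffé (1947).* If nonnegative functions converge pointwise to an integrable limit, and their integrals converge to its integral, then they converge in $L^1$.
- *Lindeberg–Feller* (van der Vaart, 1998, Proposition 2.27). Sums of independent centred vectors $\zeta_{ni}$ converge in law to $N(0,\Sigma)$ if $\sum_i\operatorname{cov}\zeta_{ni}\to\Sigma$ and $\sum_iE\|\zeta_{ni}\|^2I(\|\zeta_{ni}\|>\eta)\to0$ for every $\eta>0$.

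An *envelope* $U$ is a constant multiple of a function $U_1$ or $U_2$ from (A2). Throughout, $u$ ranges over the support of $K$. By (A0) and (A2), for all $v$ and all $x'$ near $x$,
$$
\int\big(1+U^2+U_1^{2+\delta}\big)\,q_v(x',y)\,dy\le C. \tag{5.1}
$$
Thus, if $|\phi|\le U$, a change of variables gives
$$
EP_v\phi=\iint K(u)\,\phi(y,u)\,q_v(x+Hu,y)\,dy\,du=O(1),\qquad
\operatorname{var}(P_v\phi)\le\frac CN\int K^2 \tag{5.2}
$$
for large $n$, even when $\phi$ depends on $n$.

The following lemma is proved at the end of this subsection. We apply it to matrices entry by entry.

**Lemma 5.1.** *Let $\phi_s(y,u)$ be measurable in $(y,u)$, continuous in $s$ on a compact subset $S$ of a Euclidean space, and bounded in absolute value by an envelope. Then $\sup_s|P_v\phi_s|=O_p(1)$ for every $v$. If $v$ is $z$ or a neighbour, then $Q_v\phi_s$ is continuous in $s$ and $\sup_s|P_v\phi_s-Q_v\phi_s|=o_p(1)$.*

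For these $v$ it follows that $P_v\phi_{s_n}\to Q_v\phi_{s_0}$ in probability whenever $s_n\to s_0$ in probability in $S$. Also, since $\Lambda_z=1$ and $\Lambda_v\le w^*\to0$ for $v\ne z$,
$$
\sup_s|P\phi_s-Q_z\phi_s|=o_p(1). \tag{5.3}
$$

*Consistency.* By (5.3), the left side of (2.1) converges to $G(T)$ uniformly on compact sets. On each shell $r\le\|T-T_0\|\le R$ with $r>0$, the continuous function $\|G\|$ has a positive minimum, by (A1). With probability tending to one, the shell therefore contains no solution. Since $\hat T=O_p(1)$, we get $\hat T\to T_0$ in probability.

*Expansion.* Let $a(u)=\theta(x+Hu,z)$ be the true function in the cell $z$, and put
$$
\Gamma(y,u)=-\int_0^1g_2\big(y,\,a+\lambda(\hat Tl-a)\big)\,d\lambda,\qquad
\xi=P_z\big[g_1(y,a)\,l^\top\big].
$$
Since $g_1(y,\hat Tl)=g_1(y,a)-\Gamma(\hat Tl-a)$, equation (2.1) is exactly
$$
P_z\big[\Gamma\,(\hat Tl-a)\,l^\top\big]=\xi+\sum_{v\ne z}\Lambda_v\,P_v\big[g_1(y,\hat Tl)\,l^\top\big]. \tag{5.4}
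$$
By (A1) we have $E\xi=0$, so $\xi=O_p(N^{-1/2})$ by (5.2). The lemma evaluates the other two terms.

On the left, regard $\Gamma$ as a continuous function of the parameter $s=(\hat T,H)$, which tends to $(T_0,0)$. For each monomial $\pi(u)$, the lemma gives
$$
P_z[\Gamma\pi]=f_0\rho_0\int\pi K+o_p(1).
$$
Let $\Theta_0$ be the Jacobian of $\theta(\cdot,z)$ at $x$, and put $\Delta=\hat T-[\theta_0,\Theta_0H]$. As $\|H\|^2=O(N^{-1/2})$, Taylor's formula gives, uniformly in $u$,
$$
\hat Tl-a=\Delta l-c(u)+o(N^{-1/2}),\qquad c(u)=\tfrac12\big(u^\top H\theta_j''Hu\big)_{j=1}^k .
$$
The polynomial $c$ has coefficients $O(N^{-1/2})$. The Taylor remainder contributes at most $o(N^{-1/2})P_zU_2=o_p(N^{-1/2})$. With $M=\int ll^\top K=\operatorname{diag}(1,\mu_2I_p)$, the left side of (5.4) is therefore
$$
f_0\rho_0\Big(\Delta M-\int c\,l^\top K\Big)+o_p\big(\|\Delta\|+N^{-1/2}\big).
$$

On the right, a cell $v\in\mathcal N_j$ has $\Lambda_v=w_j$. By the lemma its average tends to $f(x,v)\,m_v\,e_1^\top$, where $e_1=\int lK=(1,0,\dots,0)^\top$. Each remaining cell has $\Lambda_v\le w^{*2}$ and an $O_p(1)$ average. Since $w^*=O(N^{-1/2})$, the sum in (5.4) is $f_0\rho_0b_we_1^\top+o_p(N^{-1/2})$. Hence
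$$
\Delta M=(f_0\rho_0)^{-1}\xi+\int c\,l^\top K+b_we_1^\top+o_p\big(\|\Delta\|+N^{-1/2}\big).
$$

The first three terms on the right are $O_p(N^{-1/2})$ and $M$ is invertible, so $\Delta=O_p(N^{-1/2})$. Taking first columns and using $\int cK=\frac12\mu_2\beta_H$, we obtain
$$
\hat\theta-\theta_0-\tfrac12\mu_2\beta_H-b_w=(f_0\rho_0)^{-1}\xi e_1+o_p(N^{-1/2}). \tag{5.5}
$$

*Normality.* The vector $\sqrt N\,\xi e_1$ is the sum of the independent centred vectors
$$
\zeta_{ni}=N^{-1/2}K(u^i)\,I(Z^i=z)\,g_1\big(Y^i,\theta(X^i,z)\big).
$$
By (A5) and (A6), their covariances sum to
$$
\int K^2(u)\,(f\tau)(x+Hu,z)\,du\to f_0\tau_0\int K^2 .
$$
By (5.1) and dominated convergence,
$$
\sum_iE\|\zeta_{ni}\|^2I(\|\zeta_{ni}\|>\eta)\le C\int K^2(u)\min\Big\{1,\Big(\frac{K(u)}{\eta\sqrt N}\Big)^{\delta}\Big\}\,du\to0 .
$$
The Lindeberg–Feller theorem and (5.5) give the limit $N(0,V)$.

*Proof of Lemma 5.1.* The first assertion holds because $\sup_s|P_v\phi_s|\le P_vU$ and $EP_vU=O(1)$.

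Now let $v$ be $z$ or a neighbour. By (A3) and (A5), as $x'\to x$ we have $q_v(x',\cdot)\to q_v(x,\cdot)$ pointwise, and the integrals $f(x',v)$ tend to $f(x,v)$. The Cauchy–Schwarz inequality, (5.1) and Scheffé's lemma give
$$
\Big(\int U\,|q_v(x',y)-q_v(x,y)|\,dy\Big)^2\le2C\int|q_v(x',y)-q_v(x,y)|\,dy\to0 .
$$
With (5.2), this shows that $P_v\phi\to Q_v\phi$ in probability for each fixed $\phi$ bounded by an envelope.

For uniformity, fix $\eta>0$. By dominated convergence, each $s\in S$ has a neighbourhood $S_s$ such that $\omega_s=\sup_{s'\in S_s}|\phi_{s'}-\phi_s|$ satisfies $Q_v\omega_s<\eta$. This proves continuity. Applying the fixed-function result to $\phi_s$ and $\omega_s$ gives
$$
\sup_{s'\in S_s}|P_v\phi_{s'}-Q_v\phi_{s'}|\le|P_v\phi_s-Q_v\phi_s|+P_v\omega_s+Q_v\omega_s\le2\eta+o_p(1).
$$
Finitely many sets $S_s$ cover $S$, which completes the proof of the lemma and of the theorem. ∎

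### 5.3 Proof of Proposition 3.2

Let $\phi_T=\log g(y,Tl)-\log g(y,\theta_0)$. On compact sets of $T$, both $\phi_T$ and its gradient are bounded by a multiple of $U_1$. Thus $\ell(T)=Q_z\phi_T$ has gradient $G$, and $\ell\le0=\ell(T_0)$ by Jensen's inequality. A point with $\ell(T)=0$ maximizes $\ell$, so it is a zero of $G$ and equals $T_0$.

By (5.3), $L_n(T)-L_n(T_0)\to\ell(T)$ in probability, uniformly on compact sets. Hence, on any fixed compact set not containing $T_0$, we have $L_n<L_n(T_0)$ with probability tending to one.

For (a), apply this to the given set with a small open ball about $T_0$ removed. The maximizer is then interior and solves (2.1). For (b), apply it to a sphere about $T_0$. Concavity extends the strict inequality to all points outside the sphere, so global maximizers exist and lie inside it. For (c), the only solution must coincide with the one found in (a). ∎

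## 6 Conclusions

The limit law of the local linear likelihood estimator with categorical regressors follows from the exact equation (5.4), one averaging lemma and the Lindeberg–Feller theorem. Under (A0)–(A6) and the stated kernel and bandwidth conditions, it holds for every solution of the likelihood equation that is bounded in probability, and such a solution exists. The variance and the continuous bias are those found by PSZ. The categorical bias is the expected score of the neighbouring cells at the target parameter, and it can differ from their linearized expression at first order.
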